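\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\begin{document}
\title{Convergence of the fixed-point iteration to the MLE for the $\lambda$-exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence to the MLE for the $\lambda$-exponential family}
\institute{}
\maketitle

\begin{abstract}
Tian, Wong, Yang and Zhang proposed a fixed-point iteration for the $d$-dimensional $\lambda$-exponential family and showed that it increases the likelihood when $\lambda<0$. We determine when it finds the maximum likelihood estimate (MLE). We strengthen their theorem to an inequality for the R\'enyi divergence and deduce that the iterates converge. For large i.i.d.~samples and any fixed initial value, the limit is an efficient estimator, and the convergence is linear with limiting rate $|\lambda|/(1+|\lambda|)$, whatever the family. The limit is eventually the MLE in every $d$-dimensional family if and only if $(d-1)|\lambda|<2$. The fixed point is eventually unique in every such family if and only if $d=1$.
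\end{abstract}

\section{Introduction} \label{sec:intro}
Fix a nonzero $\sigma$-finite measure $\nu$ on a measurable space $\X$, a statistic $F:\X\to\R^d$ and a constant $\lambda<0$.

\begin{definition}[$\lambda$-exponential family]
The $\lambda$-exponential family generated by $(\nu,F)$ consists of the probability densities
\begin{equation} \label{eqn:family}
p(x;\theta)=(1+\lambda\theta\cdot F(x))_+^{1/\lambda}e^{-\varphi(\theta)},\quad \theta\in\Theta,
\end{equation}
where $0^{1/\lambda}=\infty$ and $\Theta$ is the set of all $\theta\in\R^d$ for which the normalizing constant $e^{\varphi(\theta)}$ is finite.
\end{definition}

This family is due to Wong and Zhang \cite{WZ22}. It includes the Student distributions and the Dirichlet perturbation, and it becomes an exponential family as $\lambda\to0$. The role of the expectation parameter is played by the {\it dual parameter}
\begin{equation} \label{eqn:dual}
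\eta=\nabla^{(\lambda)}\varphi(\theta):=\frac{\nabla\varphi(\theta)}{1-\lambda\nabla\varphi(\theta)\cdot\theta}.
\end{equation}

Unlike in an exponential family, the log likelihood of \eqref{eqn:family} need not be concave. Tian, Wong, Yang and Zhang \cite{TWYZ25} wrote the likelihood equation as a fixed-point equation for $\eta$ and proposed to iterate it. Their main result \cite[Theorem 1]{TWYZ25} says that each step strictly increases the likelihood, except at a fixed point. They observed fast convergence to the MLE in simulations, and left open whether the fixed point is unique.

More is known in special cases. For the unconstrained multivariate Student family, the iteration is the algorithm of Kent, Tyler and Vardi \cite{KTV94}; see \cite{KT91} for uniqueness and \cite{ACK95} for rates of convergence. For the Dirichlet perturbation it amounts to Sinkhorn's matrix scaling \cite{S67}. These results use the particular form of the potential. For general $(\nu,F)$, the algorithm of \cite{GCE24} optimizes a bound of the likelihood, and the convergence results of \cite{KWR24} concern a flow in continuous time. We know of no earlier guarantee of convergence to the MLE for the general family.

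In this paper, we prove the following. In Section \ref{sec:fixed}, we sharpen the monotonicity theorem to a three-point inequality and show that, in the setting of \cite{TWYZ25}, the iterates converge for every sample and every initial value (Theorem \ref{thm:fixed}). Section \ref{sec:mle} contains our main result (Theorem \ref{thm:main}), which concerns large samples from the model. From any fixed initial value, the iterates converge to the same efficient estimator, at a linear rate that tends to $|\lambda|/(1+|\lambda|)$. This estimator is the unique MLE if
\begin{equation} \label{eqn:threshold}
(d-1)|\lambda|<2,
\end{equation}
and it is the only fixed point if $d=1$. In Section \ref{sec:examples}, we show that neither condition can be weakened (Theorem \ref{thm:sharp}). In particular, the uniqueness question of \cite{TWYZ25} has a negative answer for every $d\geq2$ and every $\lambda<0$. As in \cite[Theorem 1]{TWYZ25}, positive $\lambda$ is not treated.

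\section{Convergence for a fixed sample} \label{sec:fixed}
We use the notation
\[
\alpha=-\frac1\lambda,\quad q=1-\lambda,\quad \rho=\frac{1}{1+\alpha}=\frac{|\lambda|}{1+|\lambda|},\quad h_\theta(y)=1+\lambda\theta\cdot y.
\]
Let $K$ be the closed convex hull of the support of $\nu\circ F^{-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{assumption} \label{ass:main}
(A1) The set $\Theta$ is nonempty and open. (A2) If $h$ is a nonzero affine function with $h\geq0$ on $K$, then $h(F)>0$ $\nu$-almost everywhere. (A3) The dual parameter set $\Xi:=\nabla^{(\lambda)}\varphi(\Theta)$ equals $\inte K$.
\end{assumption}

Since $h_\theta\geq0$ on $K$ for all $\theta$ in the open set $\Theta$, we have
\begin{equation} \label{eqn:h.lower}
h_\theta(y)\geq c(1+|y|),\quad y\in K,
\end{equation}
locally uniformly in $\theta\in\Theta$. Hence $\varphi$ is real analytic, and differentiation under the integral gives $\nabla\varphi(\theta)=\E_\theta[F/h_\theta(F)]$ and
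\begin{equation} \label{eqn:escort}
\eta=\frac{\E_\theta[F/h_\theta(F)]}{\E_\theta[1/h_\theta(F)]}.
\end{equation}
By (A2), the functions $1,F_1,\ldots,F_d$ are linearly independent, and the mean of $F$ under a probability measure equivalent to $\nu$ lies in $\inte K$ whenever it exists.

Assumption \ref{ass:main} follows from \cite[Assumption 1]{TWYZ25}. There, $\Theta$ is open and $\Xi$ is an open convex set containing the support of the model, which we read as containing the values of $F$ on that support. As $\Xi\subset K$ by \eqref{eqn:escort}, this gives $\Xi=\inte K$, and then (A2). Our assumption also allows $F$ to take values on $\partial K$, as it does for the multivariate Student family.

We recall from \cite{WZ22} how the duality represents the R\'enyi divergence. Let $g_\theta=e^{-\lambda\varphi(\theta)}h_\theta$, so that $g_\theta(F(x))=p(x;\theta)^\lambda$. By \eqref{eqn:escort}, every affine function $g$ satisfies $g(\eta)/g_\theta(\eta)=\E_\theta[g(F)/g_\theta(F)]$. Thus the R\'enyi divergence of order $q$ is
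\begin{equation} \label{eqn:Renyi}
D(\theta\|\theta'):=\alpha\log\int p(x;\theta)^q\,p(x;\theta')^{1-q}\,\dd\nu(x)=\alpha\log\frac{g_{\theta'}(\eta)}{g_\theta(\eta)}.
\end{equation}
It is positive for $\theta\neq\theta'$. If $\theta$ and $\theta'$ have the same dual parameter, then $D(\theta\|\theta')+D(\theta'\|\theta)=0$. So $\nabla^{(\lambda)}\varphi:\Theta\to\Xi$ is a bijection.

Consider a sample $x_1,\ldots,x_n$ with $y_i=F(x_i)\in K$. Write $\ell(\theta)=\sum_i\log p(x_i;\theta)$, $P_nf=\frac1n\sum_if(y_i)$, $\bar y=\frac1n\sum_iy_i$ and
\[
T_n(\theta)=\frac{P_n[y/h_\theta(y)]}{P_n[1/h_\theta(y)]}.
\]
If one convex combination of the $y_i$ with positive weights lies in $\inte K$, then all of them do. Hence $T_n(\theta)\in\Xi$ if and only if $\bar y\in\Xi$. The next proposition and the algorithm are those of \cite{TWYZ25}.

\begin{proposition}[First order condition] \label{prop:foc}
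For $\theta\in\Theta$ with dual parameter $\eta$,
\begin{equation} \label{eqn:gradient}
\frac1n\nabla\ell(\theta)=\frac{T_n(\theta)}{h_\theta(T_n(\theta))}-\frac{\eta}{h_\theta(\eta)}.
\end{equation}
In particular, $\nabla\ell(\theta)=0$ if and only if $T_n(\theta)=\eta$. This does not require (A3).
\end{proposition}
\begin{proof}
We have $h_\theta(T_n(\theta))=1/P_n[1/h_\theta]$ and $h_\theta(\eta)=1/\E_\theta[1/h_\theta(F)]$. So the two terms in \eqref{eqn:gradient} are $P_n[y/h_\theta(y)]$ and $\nabla\varphi(\theta)$. The map $y\mapsto y/h_\theta(y)$ has the smooth inverse $y'\mapsto y'/(1-\lambda\theta\cdot y')$. \qed
\end{proof}

\begin{algorithm}[Fixed-point iteration] \label{alg:fp}
Suppose $\bar y\in\Xi$. Starting from $\theta(0)\in\Theta$, set
\[
\theta(k+1)=S_n(\theta(k)),\quad\text{where}\quad S_n:=(\nabla^{(\lambda)}\varphi)^{-1}\circ T_n.
\]
\end{algorithm}

A projective change of the statistic simplifies the analysis. We say that the family is in {\it normal form} if $\nu=P$ is a probability measure and $K$ is compact. In this case we write $Y=F(X)$ with $X\sim P$, and we abbreviate $\E f(Y)$ to $\E f$. We also set $\Sigma=\mathrm{Cov}(Y)$, which is the Fisher information at $\theta=0$, and
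\[
\HH=\{h\text{ affine}: h\geq0\text{ on }K,\ \max\nolimits_Kh=1\},\quad \HH_+=\{h\in\HH:\min\nolimits_Kh>0\}.
\]
The set $\HH$ is compact. The function $Z(h):=\E h^{-\alpha}\in[1,\infty]$ is lower semicontinuous on it by Fatou's lemma.

\begin{lemma}[Normal form] \label{lem:normal}
Suppose Assumption \ref{ass:main} holds.
\begin{enumerate}
\item[(a)] For any $\theta^*\in\Theta$, replacing $(\nu,F,\theta)$ by $(p(\cdot;\theta^*)\nu,\,F/h_{\theta^*}(F),\,\theta-\theta^*)$ puts the family in normal form. This preserves the distributions, Assumption \ref{ass:main} and Algorithm \ref{alg:fp}, and it changes $\ell$ by a constant.
\item[(b)] The map $\nabla^{(\lambda)}\varphi$ is a diffeomorphism. In normal form, its Jacobian at $0$ is $q\Sigma$.
\item[(c)] In normal form, $\theta\mapsto h_\theta/\max_Kh_\theta$ is a homeomorphism from $\Theta$ onto $\HH_+$, and $\E h^{-\alpha-1}=\infty$ for $h\in\HH\setminus\HH_+$.
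\end{enumerate}
\end{lemma}
\begin{proof}
(a) The projective map $\Pi(y)=y/h_{\theta^*}(y)$ satisfies $1+\lambda(\theta-\theta^*)\cdot\Pi(y)=h_\theta(y)/h_{\theta^*}(y)$, so the distributions are unchanged. By \eqref{eqn:h.lower}, $\Pi(K)$ is bounded. Since $\Pi$ preserves convexity and half-spaces within $\{h_{\theta^*}>0\}$, the new convex support is the closure of $\Pi(K)$, its interior is $\Pi(\inte K)$, and (A2) is preserved. For any probability measure $m$ on $K$,
\[
\Pi\left(\frac{\int y/h_\theta\,\dd m}{\int1/h_\theta\,\dd m}\right)=\frac{\int\Pi(y)\,h_{\theta^*}/h_\theta\,\dd m}{\int h_{\theta^*}/h_\theta\,\dd m}.
\]
Thus $\eta$ and $T_n$ become $\Pi(\eta)$ and $\Pi(T_n)$. This preserves (A3) and the algorithm.

(b) In normal form, $\eta=\E[Yh_\theta^{-\alpha-1}]/\E h_\theta^{-\alpha-1}$. Its Jacobian at $0$ is $-(\alpha+1)\lambda\Sigma=q\Sigma$, which is invertible. By (a), the Jacobian is invertible everywhere.

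(c) By \eqref{eqn:h.lower}, the map takes values in $\HH_+$, and on its image it has the continuous inverse $h\mapsto\nabla h/(\lambda h(0))$. It remains to show that the image contains every $h\in\HH$ with $\E h^{-\alpha-1}<\infty$. Let $g$ be the multiple of $h$ with $\E g^{-\alpha}=1$. The point $\eta=\E[Yg^{-\alpha-1}]/\E g^{-\alpha-1}$ lies in $\inte K$, so it is the dual parameter of some $\theta$. Jensen's inequality for $t\mapsto t^{-\alpha}$ gives
\[
\frac{g(\eta)}{g_\theta(\eta)}=\E\left[g_\theta^{-\alpha}\frac{g}{g_\theta}\right]\geq1\quad\text{and}\quad\frac{g_\theta(\eta)}{g(\eta)}=\E\left[g^{-\alpha}\frac{g_\theta}{g}\right]\geq1.
\]
Both must be equalities, and so $g=g_\theta$. \qed
\end{proof}

Our first theorem contains \cite[Theorem 1]{TWYZ25}. The use of the inequality of arithmetic and geometric means comes from the proof given there. The passage from ascent to convergence follows Absil, Mahony and Andrews \cite{AMA05}.

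\begin{theorem}[Three-point inequality and convergence] \label{thm:fixed}
Suppose Assumption \ref{ass:main} holds and $\bar y\in\Xi$.
\begin{enumerate}
\item[(a)] For every $\theta'\in\Theta$ and $k\geq0$,
\begin{equation} \label{eqn:three.point}
\begin{split}
\frac{\ell(\theta(k+1))-\ell(\theta(k))}{n}\geq{}&D(\theta(k+1)\|\theta')\\
&-\alpha\log\left(\frac1n\sum_{i=1}^n\left(\frac{p(x_i;\theta(k))}{p(x_i;\theta')}\right)^{1/\alpha}\right).
\end{split}
\end{equation}
In particular, $\ell(\theta(k+1))-\ell(\theta(k))\geq nD(\theta(k+1)\|\theta(k))$.
\item[(b)] If $y_1,\ldots,y_n\in\Xi$, then an MLE exists, and $\theta(k)$ converges to a fixed point for every $\theta(0)\in\Theta$. For Lebesgue almost every $(y_1,\ldots,y_n)\in\Xi^n$, the convergence is geometric for every $\theta(0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $g_k=g_{\theta(k)}$. The dual parameter of $\theta(k+1)$ is the average of the $y_i$ with weights proportional to $1/g_k(y_i)$. Since $g_{\theta'}$ and $g_{k+1}$ are affine, \eqref{eqn:Renyi} gives
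\[
D(\theta(k+1)\|\theta')=\alpha\log P_n[g_{\theta'}/g_k]-\alpha\log P_n[g_{k+1}/g_k].
\]
By the concavity of the logarithm,
\[
-\alpha\log P_n[g_{k+1}/g_k]\leq-\alpha P_n\log(g_{k+1}/g_k)=\frac{\ell(\theta(k+1))-\ell(\theta(k))}{n}.
\]
This is \eqref{eqn:three.point}. The last claim is the case $\theta'=\theta(k)$.

(b) The convex hull of the $y_i$ is a compact subset of $\Xi$, so $S_n$ maps $\Theta$ into a compact set $L\subset\Theta$. As $\ell\circ S_n\geq\ell$, a maximizer of $\ell$ on $L$ is an MLE.

The function $D$ is smooth and positive off the diagonal. In normal form, $D(0\|\theta')=\varphi(\theta')+\alpha\log(1+\lambda\theta'\cdot\E Y)$ has Hessian $q\Sigma$ at $\theta'=0$. By Lemma \ref{lem:normal}(a), the Hessian in $\theta'$ is positive definite along the whole diagonal. Thus $D(\theta\|\theta')\geq c|\theta-\theta'|^2$ on $L\times L$. Put $\delta_k=|\theta(k+1)-\theta(k)|$. By (a) and \eqref{eqn:gradient}, for $k\geq1$ we have
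\begin{equation} \label{eqn:ascent}
\ell(\theta(k+1))-\ell(\theta(k))\geq c\delta_k^2\quad\text{and}\quad|\nabla\ell(\theta(k))|\leq C\delta_k.
\end{equation}

Let $\bar\theta$ be a limit point of $(\theta(k))$. Then $a_k:=\ell(\bar\theta)-\ell(\theta(k))$ decreases to $0$, and $\nabla\ell(\bar\theta)=0$ by \eqref{eqn:ascent}. We may assume that all $a_k$ are positive, as otherwise the sequence is eventually constant. Since $\ell$ is analytic, {\L}ojasiewicz's inequality (see \cite{AMA05}) provides $b\in[\frac12,1)$ and a ball about $\bar\theta$ on which $|\ell-\ell(\bar\theta)|^b\leq C|\nabla\ell|$. While $\theta(k)$ is in this ball, \eqref{eqn:ascent} yields
\[
a_k^{1-b}-a_{k+1}^{1-b}\geq(1-b)a_k^{-b}(a_k-a_{k+1})\geq c\delta_k.
\]
Sum from an index at which $|\theta(k)-\bar\theta|$ and $a_k$ are small. The sequence then never leaves the ball, and $\sum_{j\geq k}\delta_j\leq Ca_k^{1-b}$. So $\theta(k)\to\bar\theta$.

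Finally, the derivative of $\nabla\ell(\theta)=\sum_iy_i/h_\theta(y_i)-n\nabla\varphi(\theta)$ in $y_1$ is invertible. By the parametric form of Sard's theorem, for almost every sample all critical points of $\ell$ are nondegenerate. Then we may take $b=\frac12$, so that $a_k\leq C(a_k-a_{k+1})$ for large $k$. Hence $a_k$ decays geometrically, and so does $|\theta(k)-\bar\theta|\leq Ca_k^{1/2}$. \qed
\end{proof}

\section{Convergence to the MLE} \label{sec:mle}
From now on, Assumption \ref{ass:main} is in force and $x_1,x_2,\ldots$ are i.i.d.~from $p(\cdot;\theta^*)$. All proofs, as well as Definition \ref{def:cap} and Lemmas \ref{lem:cap} and \ref{lem:maximal}, use the normal form at $\theta^*$. There $\theta^*=0$, $\ell(0)=0$, and the $y_i$ are copies of $Y$.

As in the analysis of the EM algorithm in \cite{BWY17}, we begin with the population version of the iteration. Define $T$ and $S$ like $T_n$ and $S_n$, with $P_n$ replaced by the expectation under $\theta^*$. By (A2) and (A3), $S$ is a smooth map from $\Theta$ to itself. The three-point inequality gives global convergence, with a bound that is free of the dimension.

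\begin{proposition}[Population iteration] \label{prop:population}
Let $\theta\in\Theta$ and $D_k=D(S^k(\theta)\|\theta^*)$. Then
\begin{equation} \label{eqn:population}
\sum_{k\geq1}D_k\leq\max\{1,|\lambda|\}\left(\mathrm{KL}(\theta^*\|\theta)+D_0\right),
\end{equation}
where $\mathrm{KL}$ is the Kullback--Leibler divergence. Moreover, $S^k(\theta)\to\theta^*$, and the Jacobian of $S$ at its fixed point $\theta^*$ is $\rho I$.
\end{proposition}
\begin{proof}
Let $f_k$ be the density of $S^k(\theta)$ with respect to $P$, and let $\mathrm{KL}_k=-\E\log f_k$. The proof of \eqref{eqn:three.point} applies with $\E$ in place of $P_n$. With $\theta'=0$ it gives
\[
D_{k+1}\leq\mathrm{KL}_k-\mathrm{KL}_{k+1}+\alpha\log\E f_k^{1/\alpha}.
\]
The convex function $t\mapsto\log\E f_k^t$ vanishes at $0$ and $1$, and equals $D_k/\alpha$ at $1+1/\alpha$. Hence the last term is at most $(1-\alpha)_+D_k$. Summing over $k$ gives \eqref{eqn:population}.

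The R\'enyi divergence of order $q>1$ dominates the Kullback--Leibler divergence, so $f_k\to1$ in $L^1(P)$ by Pinsker's inequality. Thus $g_{S^k(\theta)}(Y)=f_k^\lambda\to1$ in probability. On the finite-dimensional space of affine functions of $Y$, this implies convergence of the coefficients. So $S^k(\theta)\to0$.

Lastly, $T(\theta)=\E[Y/h_\theta]/\E[1/h_\theta]$ has Jacobian $-\lambda\Sigma$ at $0$. By Lemma \ref{lem:normal}(b), the Jacobian of $S$ is $(q\Sigma)^{-1}(-\lambda\Sigma)=\rho I$. \qed
\end{proof}

To identify the limit with the MLE, we must control the likelihood near the boundary of $\Theta$. There the density $h^{-\alpha}/Z(h)$ can be very large on a thin cap $\{h\leq s\}$ of $K$. What matters is the number of essentially different caps.

\begin{definition}[Cap exponent] \label{def:cap}
A number $\gamma\geq0$ is a cap exponent if there is $A\geq1$ with the following property. For each $s\in(0,1]$, the set
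\[
\mathcal I_s=\{(h,y):h\in\HH,\ y\text{ in the support of }Y,\ h(y)\leq s\}
\]
can be partitioned into at most $As^{-\gamma}$ classes, so that $h(y')\leq As$ whenever $(h,y)$ and $(h',y')$ are in the same class.
\end{definition}

The next lemma is a form of the economical cap covering of convex geometry \cite{AFM17,BL88}. We give a direct proof, based on the construction of Dudley \cite{D74} and of Bronshteyn and Ivanov \cite{BI75}.

\begin{lemma}[Counting caps] \label{lem:cap}
The number $(d-1)/2$ is always a cap exponent. If $K$ is a polytope, then so is every $\gamma>0$.
\end{lemma}
\begin{proof}
It suffices to consider small $s$, since otherwise one class will do. For a unit vector $u$, let $\delta_u(y)=\max_{z\in K}u\cdot z-u\cdot y$. If $(h,y)\in\mathcal I_s$ and $s\leq\frac12$, then $h=a\delta_u+b$ for some $u$, with $b=\min_Kh\in[0,s]$. The widths of $K$ lie between two positive constants, so $1/A_0\leq a\leq A_0$ for a constant $A_0$. Thus $\delta_u(y)\leq t:=A_0s$, and we may assume $t\leq1/16$.

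The point $w=y+u$ satisfies $1-t\leq\dist(w,K)\leq1$. Tile $\R^d$ by cubes of diameter $\sqrt t$, and classify $(h,y)$ by the cube containing $w$. The cubes that occur lie in the shell $\{1-2\sqrt t\leq\dist(\cdot,K)\leq1+\sqrt t\}$, whose volume is $O(\sqrt t)$ by Steiner's formula. So there are $O(t^{-(d-1)/2})$ classes. For two pairs in the same class,
\[
\delta_u(y')+\delta_{u'}(y)=\delta_u(y)+\delta_{u'}(y')+(u-u')\cdot(y-y')\leq2t+\tfrac14|w-w'|^2\leq3t.
\]
Hence $h(y')\leq(3A_0^2+1)s$.

If $K$ is a polytope, Farkas' lemma gives $h_1,\ldots,h_m\in\HH$ such that each $h\in\HH$ is $\sum_jc_jh_j$ with $c_j\in[0,1]$. Fix such a representation for each $h$, and classify $(h,y)$ by the dyadic intervals containing $c_1+s,\ldots,c_m+s$. There are at most $(3+\log_2(1/s))^m$ classes. Within a class, $c_j\leq2(c_j'+s)$, so $h(y')\leq2h'(y')+2ms\leq(2+2m)s$. \qed
\end{proof}

\begin{lemma}[Maximal inequality] \label{lem:maximal}
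Let $\gamma<\alpha$ be a cap exponent, and set
\[
\beta=\frac{\alpha-\gamma}{2},\quad M(y)=\sup_{h\in\HH_+}\frac{h(y)^{-\beta}}{Z(h)}\geq1.
\]
Then $P(M(Y)>t)\leq C/t$ for all $t>0$.
\end{lemma}
\begin{proof}
Let $y$ be a point of the support with $h(y)^{-\beta}>tZ(h)$ for some $h\in\HH_+$. Choose $s=2^{-j}$, $j\geq0$, with $s/2<h(y)\leq s$. By Markov's inequality,
\begin{equation} \label{eqn:light}
P(h(Y)\leq As)\leq(As)^\alpha Z(h)\leq A^\alpha2^\beta s^{\alpha-\beta}/t.
\end{equation}
If a class of $\mathcal I_s$ contains a pair $(h,y)$ satisfying \eqref{eqn:light}, then the points $y'$ of all pairs in that class lie in the single cap $\{h\leq As\}$. Summing over the classes and over $j$, we get $P(M(Y)>t)\leq Ct^{-1}\sum_{j\geq0}2^{-j(\alpha-\beta-\gamma)}$. The series converges since $\alpha-\beta-\gamma=\beta>0$. \qed
\end{proof}

We can now state our main result. Fix any nonrandom $\theta_0\in\Theta$, and let $\hat\theta_n$ be the limit of Algorithm \ref{alg:fp} started at $\theta_0$. If the algorithm is undefined or has no limit, put $\hat\theta_n=\theta_0$. Let $\dep(y)$ be the half-space depth of $y$, that is, the infimum of $P_{\theta^*}(F\in H)$ over closed half-spaces $H$ containing $y$. The constants below may depend on the family, $\theta^*$ and $\theta_0$, but not on $n$.

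\begin{theorem}[Convergence to the MLE] \label{thm:main}
Under Assumption \ref{ass:main}, the following hold.
\begin{enumerate}
\item[(a)] Let $L\subset\Theta$ be compact and $0<\varepsilon<\min\{\rho,1-\rho\}$. There are $k_0$, $c$ and $C$ such that, with probability at least $1-Ce^{-cn}$, the estimator $\hat\theta_n$ is a fixed point within distance $\varepsilon$ of $\theta^*$, and
\begin{equation} \label{eqn:rate}
(\rho-\varepsilon)|\theta(k)-\hat\theta_n|\leq|\theta(k+1)-\hat\theta_n|\leq(\rho+\varepsilon)|\theta(k)-\hat\theta_n|
\end{equation}
for all $\theta(0)\in L$ and $k\geq k_0$. Moreover, $\sqrt n(\hat\theta_n-\theta^*)$ converges in law to $N(0,\Sigma^{-1})$, where $\Sigma$ is the Fisher information at $\theta^*$.
\item[(b)] Suppose that $(d-1)|\lambda|<2$, or that $K$ is a polyhedron, or more generally that there is a cap exponent $\gamma<\alpha$. Then $\hat\theta_n$ is the unique MLE with probability at least $1-Ce^{-cn}$.
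\item[(c)] Suppose that $d=1$, or more generally that $\E_{\theta^*}[\dep(F)^{-\rho}]<\infty$. Then almost surely, for all large $n$, $\hat\theta_n$ is the only fixed point, it is the MLE, and $\theta(k)\to\hat\theta_n$ for every $\theta(0)\in\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume $\theta_0\in L$. Write $S'$ for the Jacobian of $S$. By Proposition \ref{prop:population}, there is a closed ball $V\subset\Theta$ about $0$, of radius at most $\varepsilon$, on which $\|S'-\rho I\|\leq\varepsilon/2$. Then $S(V)\subset(\rho+\varepsilon/2)V$. The open sets $S^{-k}(\inte V)$ increase and cover $\Theta$, so $S^{k_0}(L)\subset\inte V$ for some $k_0$. Let $L'\subset\Theta$ be a compact neighborhood of $V\cup\bigcup_{k\leq k_0}S^k(L)$.

The functions $y/h_\theta(y)$ and $1/h_\theta(y)$, and their first two derivatives in $\theta$, are bounded for $y\in K$ and $\theta$ near $L'$. Apply Hoeffding's inequality on a finite net of $L'$. For each $\delta>0$, we find that $\|T_n-T\|_{C^1(L')}\leq\delta$ with probability at least $1-Ce^{-cn}$. If $\delta$ is small enough, then on this event $S_n$ is defined, and
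\[
S_n^{k_0}(L)\subset V,\quad S_n(V)\subset V,\quad\sup\nolimits_V\|S_n'-\rho I\|\leq\varepsilon.
\]
So $S_n$ is a contraction of $V$, and its fixed point there is $\hat\theta_n$. Integrating $S_n'$ along the segment from $\hat\theta_n$ to $\theta(k)$ gives \eqref{eqn:rate}.

In the same way, $\hat\theta_n=S_n(0)+J_n\hat\theta_n$ with $J_n=\int_0^1S_n'(t\hat\theta_n)\,\dd t$. As $\varepsilon$ is arbitrary, $J_n\to\rho I$ in probability. Since $S_n(0)=(\nabla^{(\lambda)}\varphi)^{-1}(\bar y)$, Lemma \ref{lem:normal}(b) and the delta method show that $\sqrt nS_n(0)$ converges in law to $N(0,q^{-2}\Sigma^{-1})$. The claim follows from $1-\rho=1/q$.

\smallskip
(b) Condition \eqref{eqn:threshold} says that $(d-1)/2<\alpha$, and a polyhedron becomes a polytope in normal form. By Lemma \ref{lem:cap}, there is a cap exponent $\gamma<\alpha$ in all cases. We use Wald's compactness argument \cite{W49}. The log densities need not have an integrable envelope, and Lemma \ref{lem:maximal} takes its place. Identify $\Theta$ with $\HH_+$, so that
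\[
\ell(h)/n=\alpha P_n\log(1/h)-\log Z(h).
\]
We claim that each $h_0\in\HH\setminus\{1\}$ has a neighborhood $U$ in $\HH$ such that $\ell<0$ on $U\cap\HH_+$ with probability at least $1-Ce^{-cn}$.

For $\delta\in(0,\frac12)$ and $z>0$, let $H_\delta=\{y\in K:h_0(y)\leq\delta\}$ and define
\[
G(y)=\begin{cases}-\alpha\log((1-\delta)h_0(y)),&y\in K\setminus H_\delta,\\ \frac\alpha\beta(\log M(y)+z),&y\in H_\delta.\end{cases}
\]
Then $G\geq0$, and $G(Y)$ has a finite exponential moment by Lemma \ref{lem:maximal}. By (A2), $P(Y\in H_\delta)\to0$ as $\delta\to0$. We can choose $\delta$ and $z$ so that
\begin{equation} \label{eqn:choice}
\E G<z<\log Z(h_0).
\end{equation}
Indeed, if $Z(h_0)=\infty$, take $\delta$ with $\frac\alpha\beta P(Y\in H_\delta)<1$, and then take $z$ large. If $Z(h_0)<\infty$, then $0\leq\alpha\E\log(1/h_0)<\log Z(h_0)$ by the strict Jensen inequality. Fix $z$ strictly between the last two numbers. As $\delta\to0$ we have $\E G\to\alpha\E\log(1/h_0)$, so \eqref{eqn:choice} holds for small $\delta$.

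Since $Z$ is lower semicontinuous, $U=\{h\in\HH:\max_K|h-h_0|<\delta^2,\ \log Z(h)>z\}$ is a neighborhood of $h_0$. Let $h\in U\cap\HH_+$. Outside $H_\delta$ we have $h\geq(1-\delta)h_0$, and on $H_\delta$ we use $\beta\log(1/h)\leq\log M+\log Z(h)$. This gives
\[
\frac{\ell(h)}{n}\leq P_nG-z-\left(1-\frac\alpha\beta P_n(H_\delta)\right)(\log Z(h)-z).
\]
By \eqref{eqn:choice} and Chernoff's bound, $P_nG<z$ with probability at least $1-Ce^{-cn}$. On this event $\frac\alpha\beta P_n(H_\delta)z\leq P_nG<z$, so the right-hand side is negative. This proves the claim.

Let $L\subset\Theta$ be a closed ball about $0$. Finitely many of the neighborhoods $U$ cover the compact set $\HH\setminus\inte L$. So with probability at least $1-Ce^{-cn}$, we have $\ell<0=\ell(0)$ outside $\inte L$. Then an MLE exists, and every MLE is a fixed point in $L$. On the event in (a), the only such point is $\hat\theta_n$.

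\smallskip
(c) If $d=1$, then $P(\dep(Y)\leq t)\leq2t$, and the moment condition holds because $\rho<1$. The depth of $F(x)$ is unchanged by passing to the normal form.

For $h\in\HH$, let $N(h)=(\E h^{-\alpha-1})^\rho$, so that $Z(h)\leq N(h)^\alpha$. If $h\in\HH_+$ is a fixed point, applying $h$ to both sides of $T_n(\theta)=\eta$ gives
\begin{equation} \label{eqn:necessary}
P_n[1/h]=\frac{\E h^{-\alpha-1}}{Z(h)}\geq N(h).
\end{equation}
For $y\in K$, the event $\{h(Y)\leq h(y)\}$ has probability at least $\dep(y)$. Therefore
\[
\frac{1}{h(y)N(h)}\leq\dep(y)^{-\rho},\quad h\in\HH_+.
\]
Let $h_0\in\HH\setminus\HH_+$. As $h\to h_0$, we have $N(h)\to\infty$ by Lemma \ref{lem:normal}(c) and Fatou's lemma, while $h(Y)\to h_0(Y)>0$ almost surely. By dominated convergence, $h_0$ has an open neighborhood $U$ with
\[
\E\sup_{h\in U\cap\HH_+}\frac{1}{h(Y)N(h)}<1.
\]
By the strong law of large numbers, almost surely \eqref{eqn:necessary} fails throughout $U\cap\HH_+$ for all large $n$. Finitely many such $U$ cover $\HH\setminus\HH_+$, and the complement of their union is a compact set $L\subset\Theta$. By (a) and the Borel--Cantelli lemma, $\hat\theta_n$ is eventually the only fixed point.

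Points of $\partial K$ have depth zero by (A2), so the moment condition implies that all $y_i$ lie in $\Xi$ almost surely. The remaining statements follow from Theorem \ref{thm:fixed}(b). \qed
\end{proof}

\section{Examples and counterexamples} \label{sec:examples}

\begin{example}[$q$-Gaussian distribution and Dirichlet perturbation]
Theorem \ref{thm:main} covers both models in \cite{TWYZ25}. The $q$-Gaussian scale family has $d=1$. For the value $\lambda=-1.2$ used there, the limiting rate is $\rho=6/11$. The Dirichlet perturbation with noise level $\sigma$ has $\lambda=-\sigma$ and $K=[0,\infty)^d$. So part (b) applies for all $d$ and $\sigma$, and the rate $\sigma/(1+\sigma)$ does not depend on $d$.
\end{example}

\begin{example}[Student models with linear constraints]
Let $\mathcal L$ be a linear space of symmetric $m\times m$ matrices that contains a positive definite matrix. For instance, $\mathcal L$ may be given by the zero pattern of a graph. For $\alpha>m/2$, consider the densities on $\R^m$ proportional to $(1+x^\top\Omega x)^{-\alpha}$, where $\Omega\in\mathcal L$ is positive definite. These are Student distributions with $2\alpha-m$ degrees of freedom. They have the form \eqref{eqn:family}, with $\Omega=\lambda\theta$ and with $F(x)$ the orthogonal projection of $xx^\top$ onto $\mathcal L$.

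Condition (A1) is clear, and (A2) holds because nonzero polynomials vanish on null sets. The dual parameter is the projection of $\Omega^{-1}/(2\alpha-m)$. Up to a constant factor, this is the mean map of the regular Gaussian exponential family with statistic $F$, whose range is the open cone $\inte K$. So (A3) holds.

In normal form, $Y$ is a function of the point $(1,x)/(1+x^\top\Omega^*x)^{1/2}$ on an $m$-dimensional ellipsoid. Each $h\in\HH$ is a positive semidefinite quadratic form in this point, bounded by $1$ on the ellipsoid. Thus $\sqrt h$ is Lipschitz, uniformly in $h$. Cutting the ellipsoid into $O(s^{-m/2})$ pieces of diameter $\sqrt s$ shows that $m/2$ is a cap exponent. Hence Theorem \ref{thm:main}(b) applies for every $\mathcal L$ and all degrees of freedom.
\end{example}

For general families, the conditions on $d$ and $\lambda$ in Theorem \ref{thm:main} are exact. Inconsistent MLEs \cite{F82} and persistent multiple roots \cite{R85} are classical in other models. The next theorem produces them in full $\lambda$-exponential families, with all data in $\Xi$ as required in \cite{TWYZ25}.

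\begin{theorem}[Sharpness] \label{thm:sharp}
For every $d\geq2$ and $\lambda<0$, there are a $d$-dimensional family satisfying Assumption \ref{ass:main} with $F(\X)\subset\Xi$, and a parameter $\theta^*$, such that the following hold almost surely.
\begin{enumerate}
\item[(a)] If $(d-1)|\lambda|\geq2$, then $\max_\Theta\ell-\ell(\hat\theta_n)\geq cn^{3/2}$ for all large $n$, and the MLEs eventually leave every compact subset of $\Theta$.
\item[(b)] If $(d-1)|\lambda|<2$, then $\ell$ has at least $\sqrt n/4$ local maxima for all large $n$.
\end{enumerate}
In both cases, Algorithm \ref{alg:fp} has more than one fixed point for all large $n$.
\end{theorem}
\begin{proof}
Both examples have the following form. Let $\mu=\frac12(\mu_0+\mu_1)$, where $\mu_0$ and $\mu_1$ are probability measures on the unit sphere. Let $K$ be the convex hull of the support of $\mu$, and suppose $0\in\inte K$. Let $W\sim\mu$ and $R\in[\frac12,1)$ be independent, with
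\begin{equation} \label{eqn:R}
\E\log\frac1{1-R}=\infty.
\end{equation}
Take $\X=\inte K$, $F(x)=x$, $\theta^*=0$, and let $\nu$ be the law of $RW$. Its convex support is $K$. In the coordinate $v=-\lambda\theta$, the log likelihood of the data $x_i=R_iW_i$ is
\[
\ell(v)=-\alpha\sum_{i=1}^n\log(1-v\cdot x_i)-n\log Z(v),\quad Z(v)=\E(1-Rv\cdot W)_+^{-\alpha}.
\]

We will check that $Z=\infty$ on the boundary of the polar body $K^\circ=\{v:v\cdot y\leq1\text{ on }K\}$. Given this, the parameter set is $\inte K^\circ$, so (A1) holds. Condition (A2) holds as $RW\in\inte K$. By Fatou's lemma, $\ell(v)\to-\infty$ as $v\to\partial K^\circ$ for any data in $\inte K$. In particular, the likelihood of a single point $y\in\inte K$ has a critical point, whose dual parameter is $y$ by Proposition \ref{prop:foc}. This proves (A3).

Let $B(e,r)$ denote a closed ball. For unit vectors $e$ and $w$, we will use
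\begin{equation} \label{eqn:sphere}
1-r\,e\cdot w=1-r+\tfrac r2|e-w|^2
\end{equation}
and
\[
J_e(\delta):=\int\frac{\dd\mu_0(w)}{(\delta+|e-w|^2)^\alpha}=\int_0^\infty\frac{2\alpha r\,\mu_0(B(e,r))}{(\delta+r^2)^{\alpha+1}}\,\dd r,\quad0<\delta\leq\tfrac12.
\]
If $\mu_0(B(e,r))\geq cr^{2\alpha}$ for $r\leq1$, then $J_e(\delta)\geq c\log(1/\delta)$, and so
\begin{equation} \label{eqn:infinite}
Z(e)\geq\tfrac12\E J_e(1-R)=\infty.
\end{equation}
If $\mu_0(B(e,r))\leq Cr^{2\alpha}$ for $r\leq1$, then $J_e(\delta)\leq C\log(1/\delta)$.

\smallskip
(a) Here $2\alpha\leq d-1$. Choose $\mu_0$ with compact support $\Gamma$ in a small spherical cap, so that
\[
cr^{2\alpha}\leq\mu_0(B(e,r))\leq Cr^{2\alpha},\quad e\in\Gamma,\ r\leq1.
\]
For example, take a bi-Lipschitz image of the product of $d-1$ uniform measures on a self-similar Cantor set of dimension $2\alpha/(d-1)$, or on an interval if $2\alpha=d-1$.

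For $j\geq1$, let $Q_j$ be a finite $4^{-j}$-dense subset of $\{w:|w|=1,\ \dist(w,\Gamma)\leq2^{-j}\}$. Let $Q$ be the union of the $Q_j$ and the $2d$ signed coordinate vectors, with the points of $\Gamma$ removed. Choose $\mu_1$ on the countable set $Q$ so that each point has positive mass and $\int\dist(w,\Gamma)^{-2\alpha}\,\dd\mu_1(w)<\infty$. The support of $\mu$ is the compact set $\Gamma\cup Q$, and $0\in\inte K$. Let $R=1-\exp(-\Lambda)$, where $P(\Lambda>t)=t^{-1/2}$ for $t\geq1$. Then \eqref{eqn:R} holds.

Let $v\in\partial K^\circ$, so that $v\cdot e=1$ for some $e\in\Gamma\cup Q$. If $e\in Q$, then $Z(v)\geq\mu(\{e\})\E\exp(\alpha\Lambda)=\infty$. If $e\in\Gamma$, write $v=e+\tau$ with $\tau\perp e$. If $\tau\neq0$, there is $w\in Q_j$ within $4^{-j}$ of $\cos(2^{-j})e+\sin(2^{-j})\tau/|\tau|$. Then $v\cdot w\geq1+2^{-j}|\tau|-O(4^{-j})>1$ for large $j$, which is impossible. So $v=e$, and $Z(v)=\infty$ by \eqref{eqn:infinite}.

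For $e\in\Gamma$ and $r\in[\frac12,1)$, \eqref{eqn:sphere} gives $1-rR\,e\cdot W\geq\frac18(1-r+|e-W|^2)$. Hence
\[
Z(re)\leq8^\alpha\left(J_e(1-r)+\int\dist(w,\Gamma)^{-2\alpha}\,\dd\mu_1(w)\right)\leq C\log\frac1{1-r}.
\]
The probabilities $(1-\frac12n^{-3/4})^n$ are summable. So almost surely, for all large $n$, some $i\leq n$ has $W_i\in\Gamma$ and $\Lambda_i>n^{3/2}$. Take $v=x_i$, which lies in $\inte K^\circ$ as $|x_i|<1$. We have $1-v\cdot x_i\leq2\exp(-\Lambda_i)$, and $1-v\cdot x_j\leq2$ for all $j$. Since $n\leq\Lambda_i^{2/3}$, for large $n$ we obtain
\[
\ell(v)\geq\alpha\Lambda_i-n\log(C\Lambda_i)\geq\tfrac\alpha2\Lambda_i\geq\tfrac\alpha2n^{3/2}.
\]
On the other hand, $\ell\leq Cn$ on each compact subset of $\Theta$, and $\hat\theta_n\to0$ almost surely by Theorem \ref{thm:main}(a). This proves (a). An MLE exists by Theorem \ref{thm:fixed}(b), and it is a fixed point different from $\hat\theta_n$.

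\smallskip
(b) Here $2\alpha>d-1$. Let $\mu_0$ be uniform on the sphere. Then $K$ and $K^\circ$ are the unit ball, and \eqref{eqn:infinite} holds at every unit vector for any $R$ satisfying \eqref{eqn:R}. We choose $R$ at the end. Let $\mu_1$ be the law of $(\cos\omega,\sin\omega,0,\ldots,0)$, where $\omega=\sum_{j\geq1}\xi_j4^{-j}$ and the $\xi_j$ are independent Bernoulli variables with means $1/(j+1)$. This measure has no atoms and is singular to $\mu_0$.

Put $r_j=4^{-j}/2$, and call $e$ {\it thin} if $\liminf_j\mu(B(e,r_j))/\mu(B(e,3r_j))=0$. Two points whose digits first differ at place $j$ are at a distance strictly between $r_j$ and $3r_j$. So if the $j$-th digit of $e$ is $1$, then $\mu_1(B(e,r_j))\leq\mu_1(B(e,3r_j))/(j+1)$. For $\mu_1$-almost every $e$, this happens for infinitely many $j$. Also $\mu_0(B(e,r))/\mu_1(B(e,r))\to0$ as $r\to0$ for $\mu_1$-almost every $e$, by the differentiation theorem for singular measures. Hence $W$ is thin with probability at least $\frac12$.

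We show that a data point close enough to a thin point creates a local maximum. Suppose $W_1,\ldots,W_n$ are distinct and $e=W_1$ is thin. Let $\kappa\in(0,\frac1{24}]$ be a number depending only on $n$ and $\alpha$, to be fixed below. Let $r$ be the first $r_j$ with
\begin{equation} \label{eqn:r.choice}
r<\min_{i\geq2}|W_i-e|,\quad(80/\kappa^2)^\alpha\mu(B(e,r))\leq\kappa\,\mu(B(e,3r)\setminus B(e,r)).
\end{equation}
Set $t=\kappa^2r^2$ and $s=t/8$. The threshold $s$ does not depend on the law of $R$. Let
\[
U=\{v:|v|<1,\ 1-v\cdot e\leq t\},\quad v_0=(1-s)e\in U.
\]
On $U$ we have $|v-e|\leq\sqrt{2t}$. For a unit vector $w\notin B(e,r)$, it follows that $|(v-e)\cdot w|\leq t+\sqrt{2t}\,|w-e|\leq3\kappa|w-e|^2$. By \eqref{eqn:sphere},
\begin{equation} \label{eqn:far}
1-12\kappa\leq\frac{1-a\,v\cdot w}{1-a\,e\cdot w}\leq1+12\kappa,\quad v\in U,\ w\notin B(e,r),\ a\in[\tfrac12,1).
\end{equation}
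Let $Z_0=\E[(1-Re\cdot W)^{-\alpha};\,W\notin B(e,r)]\in(0,\infty)$. Then $Z\geq(1+12\kappa)^{-\alpha}Z_0$ on $U$.

To bound $Z(v_0)$ from above, note that for unit vectors $w$ and $w'$ with $w'\in B(e,3r)$,
\[
1-Re\cdot w'\leq1-R+5r^2\leq\frac{80}{\kappa^2}\left(1-R+\frac s2\right)\leq\frac{80}{\kappa^2}(1-Rv_0\cdot w).
\]
By \eqref{eqn:r.choice} and independence, the event $W\in B(e,r)$ therefore contributes at most $\kappa Z_0$ to $Z(v_0)$. Thus $Z(v_0)\leq((1-12\kappa)^{-\alpha}+\kappa)Z_0$.

Now suppose $1-R_1\leq s$, and let $v\in U$ satisfy $1-v\cdot e=t$. Then $1-v\cdot x_1\geq t$, while $1-v_0\cdot x_1\leq2s=t/4$. Using \eqref{eqn:far} for the other data points, together with the two bounds on $Z$, we get
\[
\ell(v_0)-\ell(v)\geq\alpha\log4-C_\alpha n\kappa,
\]
where $C_\alpha$ depends only on $\alpha$. Fix $\kappa$ so that the right-hand side is positive. As $\ell\to-\infty$ at the unit sphere, the maximum of $\ell$ over $U$ is attained in the interior of $U$. This local maximum is within $r/2$ of $W_1$, and so it is closer to $W_1$ than to any other $W_i$. The same argument applies to each thin $W_i$, and different indices give different local maxima.

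It remains to choose $R$. Take a decreasing sequence $0<s_n\leq\exp(-n)$ such that, with probability at least $1-2^{-n}$, the thresholds of all thin points among $W_1,\ldots,W_n$ are at least $s_n$. Let $R=1-s_N$, where $N$ is an integer-valued variable with $P(N\geq n)=n^{-1/2}$ for $n\geq1$. Then \eqref{eqn:R} holds. The number of $i\leq n$ with $W_i$ thin and $N_i\geq n$ is binomial with mean at least $\sqrt n/2$. By Chernoff's bound and the Borel--Cantelli lemma, almost surely for all large $n$ there are at least $\sqrt n/4$ such indices, and each gives a local maximum. \qed
\end{proof}

In the families of Theorem \ref{thm:sharp}(a), the MLE is inconsistent, while the output of Algorithm \ref{alg:fp} from a fixed initial value remains efficient by Theorem \ref{thm:main}(a).

\end{document}
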